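# One double thresholding rule is minimax up to a constant for a large class of non-Gaussian noises

Claude

*Autonomous unpublished manuscript*

Wavelet thresholding rules are usually designed for a given noise distribution. We show that on Besov bodies, knowledge of this distribution is worth at most a constant factor. The wavelet coefficients of the noise are assumed independent, and identically distributed within each resolution level. Their laws may be arbitrary Gaussian scale mixtures, with no moment condition, or other symmetric unimodal laws with regular tails. For each Besov body and each loss $\ell_r^r$, we construct one double thresholding rule that uses the body and no information on the noise. For every such noise and every sample size, its maximal risk is within a constant factor of the minimax risk computed with the noise law known. We also give a formula for this minimax risk, up to constants. On an arbitrary compact solid class in dimension $n$, a keep-or-kill rule that ignores the noise law loses at most a factor of order $\log n$. For quadratic loss, and noise laws that may vary between coefficients, we show that this factor is unavoidable on some classes. Explicit rates are derived for Cauchy and other polynomial tails.

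*Key Words and Phrases:* wavelets, double thresholding, minimax risk, unknown noise distribution, Gaussian scale mixtures, Cauchy distribution, Besov bodies.

## 1 Introduction

In Gaussian white noise, thresholding of empirical wavelet coefficients is minimax up to constants over a wide range of Besov bodies (DONOHO and JOHNSTONE, 1998). For other noises, the rule is usually redesigned law by law. ANTONIADIS, LEPORINI and PESQUET (2002) modelled the wavelet coefficients of the noise as independent variables with level-dependent distributions, and computed Maximum *A Posteriori* (MAP) estimates under exponential power priors. Exponential power noise led to ordinary thresholding. Cauchy noise led to a *double thresholding* rule, which discards the largest coefficients as well as the smallest (see also KRIM and SCHICK, 1999). They left the minimax analysis open. Behind it lie two questions. How well can a signal be recovered under a given non-Gaussian law, and how much must be known about that law?

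We work in their model, written in the wavelet domain as
$$Y_i=\theta_i+Z_i,\qquad i\in I,\quad |I|=n,$$
where the noise $Z$ has law $P$. The signal belongs to a known compact set $\Theta$ which is *solid*: if $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$, then $\theta'\in\Theta$. We fix $r\in(0,\infty)$, write $|x|_r^r=\sum_i|x_i|^r$, and define
$$R(\hat\theta,\Theta,P)=\sup_{\theta\in\Theta}\mathrm E|\hat\theta-\theta|_r^r,\qquad R^*(\Theta,P)=\inf_{\hat\theta}R(\hat\theta,\Theta,P).$$
The infimum is over all estimators, including those that use $P$.

For $S\subset I$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Given a partition of $I$ into levels $I_j$, radii $b_j>0$ and exponents $p,q\in(0,\infty]$, the associated *Besov body* is
$$\Theta=\Big\{\theta:\ \sum_j\big(|\theta_{I_j}|_p/b_j\big)^q\le1\Big\},\tag{1}$$
with the usual modification for infinite exponents. The radii and the level sizes are arbitrary.

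Much is known under tail or moment conditions. DELYON and JUDITSKY (1996), AVERKAMP and HOUDRÉ (2003, 2005) and PENSKY (2006) studied thresholding and Bayesian rules in non-Gaussian noise, notably conditions under which Gaussian rates persist. BROWN *et al.* (2008) treated heavy tails by local medians, in the different model where the noise is independent in the time domain. Closer to our setting, COMMINGES *et al.* (2021) and NEUMANN and LEUCHT (2025) obtained optimal rates for sparse vectors with an unknown noise law of finite variance. Their benchmark is the worst law in a given tail class, and their tuning depends on that class. The natural estimator that uses only $\Theta$ is constrained least squares. AOLARITEI *et al.* (2025) showed that it can miss the minimax rate on $\ell_p$ balls with $1<p<2$, even in Gaussian noise.

In this paper, we compare a single estimator with the minimax risk of *each individual noise law*. The noise coefficients are independent, symmetric and unimodal, and satisfy a tail regularity condition (A1 and A2 below). All Gaussian scale mixtures are allowed, with uniform constants. We prove three results.

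* Let $\Theta$ be a Besov body and let the noise be identically distributed within levels. Choose two thresholds per level so as to retain as much energy as possible while staying in a fixed dilate of $\Theta$. This rule is minimax up to a constant for all such noises simultaneously (Theorem 1). Moreover,
$$R^*(\Theta,P)\asymp\sup_{\theta\in\Theta}\sum_i\mathrm E(|\theta_i|\wedge|Z_i|)^r+\mathrm E\max\{|Z_S|_r^r:\ Z_S\in\Theta\}.\tag{2}$$
* On any compact solid class, a keep-or-kill rule that ignores $P$ is minimax up to a factor of order $\log n$ (Theorem 2).
* For $r=2$ and some solid classes, every estimator that ignores $P$ loses a factor of order $\log n$, when the law may vary between coefficients (Theorem 3).

The first term in (2) is the analogue of the hardest rectangular subproblem of DONOHO *et al.* (1990). The second is the energy of the largest part of the noise that could pass for a signal. Noise values too large to fit in $\Theta$ do not enter this second term, which explains the role of an upper threshold.

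Our upper bound is deterministic, in the spirit of DONOHO (1995). For the lower bound, we plant a piece of an independent copy of the noise and show that it cannot be found again. The overlap computation in this step comes from the spread lemma of ALWEISS *et al.* (2021) and FRANKSTON *et al.* (2021), in the Bayesian form of MOSSEL *et al.* (2022). LEE *et al.* (2025) used that form to obtain minimax results for sets planted in Bernoulli noise.

We do not obtain sharp constants, and we make no optimality claim for the MAP estimates themselves.

## 2 Connections between double thresholding and minimax estimation

We make the following assumptions on the noise.

**A1.** The $Z_i$ are independent. The law of $Z_i$ is the sum of a (possibly zero) mass at $0$ and of an even density $f_i$ which is nonincreasing on $(0,\infty)$.

**A2.** There is $H\ge4$ such that, for all $i$ and all $u>0$,
$$\int_{|y|>Hu}\frac{f_i(y-u)^2}{f_i(y)}\,dy\le H\qquad(0/0=0).$$

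Both assumptions are unchanged when a coordinate is rescaled. Level-dependent weights in the loss can therefore be absorbed into the radii $b_j$.

**LEMMA 1.** *Assumption A2 holds with $H=4$ for every Gaussian scale mixture $\sigma G$, where $G\sim\mathcal N(0,1)$ and $\sigma\ge0$ is independent of $G$. It holds with $H=4\beta$ for every exponential power law of exponent $\beta\ge1$.*

PROOF. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. By the Cauchy–Schwarz inequality,
$$\frac{f(y-u)^2}{f(y)}\le\mathrm E\Big[\frac{\phi_\sigma(y-u)^2}{\phi_\sigma(y)};\ \sigma>0\Big]=\mathrm E\big[e^{u^2/\sigma^2}\phi_\sigma(y-2u);\ \sigma>0\big].$$
The integral of $\phi_\sigma(y-2u)$ over $|y|>4u$ is at most $e^{-2u^2/\sigma^2}$, which proves the first claim.

If $f(y)\propto e^{-|y|^\beta}$ and $|y|>4\beta u$, then $|y-u|^\beta\ge\frac34|y|^\beta$. The integral in A2 is then at most $2^{1/\beta}$. □

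Gaussian scale mixtures include the Cauchy, Student and symmetric stable laws, contaminated centred normal laws, and exponential power laws with $\beta\le2$ (see ANDREWS and MALLOWS, 1974, WEST, 1987).

In what follows, $c$ and $C$ are positive constants that depend only on $r$, $H$ and any parameters named in the statement. We write
$$Q_\Theta=\sup_{\theta\in\Theta}\sum_i\mathrm E(|\theta_i|\wedge|Z_i|)^r,\qquad \Psi_\Theta(z)=\max\{|z_S|_r^r:\ S\subset I,\ z_S\in\Theta\}.$$
Choices among finitely many sets are made in a fixed order.

The upper bound needs no assumption on the noise.

**LEMMA 2.** *Let $\theta\in\Theta$ and $\Lambda\ge2$. If $Y_S\in\Lambda\Theta$ and $|Y_S|_r^r\ge\Psi_{2\Theta}(Y)$, then*
$$|Y_S-\theta|_r^r\le C\Big(\sum_i(|\theta_i|\wedge|Z_i|)^r+\Psi_{2\Lambda\Theta}(Z)\Big),$$
*where $C$ depends only on $r$.*

PROOF. Denote the sum on the right by $\ell$. The loss equals $|Z_S|_r^r+|\theta_{S^c}|_r^r$.

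If $|Z_i|>2|\theta_i|$, then $|Z_i|\le2|Y_i|$. The part of $Z_S$ carried by such indices thus lies in $2\Lambda\Theta$, and
$$|Z_S|_r^r\le2^r\ell+\Psi_{2\Lambda\Theta}(Z).$$

Now let $T=\{i:|Z_i|\le|\theta_i|\}$. Since $Y_T\in2\Theta$, we have $|Y_T|_r^r\le|Y_S|_r^r$. Cancelling the common terms gives
$$|Y_{T\setminus S}|_r^r\le|Y_{S\setminus T}|_r^r\le2^r|Z_S|_r^r .$$
Off $T$ we have $|\theta_i|=|\theta_i|\wedge|Z_i|$, and on $T$ we have $|\theta_i|\le|Y_i|+|\theta_i|\wedge|Z_i|$. Hence $|\theta_{S^c}|_r^r\le2^r\ell+4^r|Z_S|_r^r$. □

We turn to lower bounds. For a prior $\pi$ on a group of coordinates, $B(\pi)$ denotes the Bayes risk for estimating these coordinates from the corresponding observations.

**LEMMA 3.** *Under A1, $R^*(\Theta,P)\ge cQ_\Theta$.*

PROOF. By Khinchine's representation of symmetric unimodal laws, $Z_i=\rho_iU_i$, where $U_i$ is uniform on $[-1,1]$ and independent of $\rho_i\ge0$. Take $a\in\Theta$ with $a_i\ge0$, and draw the $\theta_i$ independently and uniformly on $[-a_i,a_i]$.

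Condition on $\rho_i$ and on all the other coordinates of $\theta$ and $Z$. If $a_i\rho_i>0$, the density of $(\theta_i,Y_i)$ is at most $1/(4a_i\rho_i)$, and $|Y_i|\le a_i+\rho_i$. Any estimator therefore satisfies
$$\mathrm P(|\hat\theta_i-\theta_i|\le\epsilon)\le\epsilon(1/a_i+1/\rho_i).$$
For $\epsilon=(a_i\wedge\rho_i)/4$ this is at most $1/2$. Since $\rho_i\ge|Z_i|$, the result follows by summation. □

Let $\tau_i$ be the largest $t\in4^{\mathbb Z}$ with $t\le|Z_i|$, with $\tau_i=0$ if $Z_i=0$, and put $w_i(t)=\mathrm P(\tau_i=t)$. A *selection* is a vector $x$, depending on $Z$, such that $x_i\in\{0,\tau_i\}$ for all $i$. It is *flat* if its nonzero entries are all equal. Their common value may be random.

The next lemma turns any flat selection into a prior with comparable Bayes risk.

**LEMMA 4.** *Assume A1 and A2, and let $0<\eta\le1/H$. For every bounded flat selection $x$ on a group of coordinates, there is a random vector $\theta$ with $0\le\theta_i\le\eta x_i$ whose law $\pi$ satisfies*
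$$B(\pi)\ge c\,\mathrm E|x|_r^r,\qquad c=c(r,H,\eta).$$

PROOF. Put $D=12/\eta+H$ and $\delta=1/(64D)$. Write $x=t\mathbf 1_S$, with $t=1$ if $S$ is empty. With probability $1/2$, set $T=\emptyset$. Otherwise form $T$ by keeping each element of $S$ independently with probability $\delta$. Let $\theta_i=\eta tU_i$ on $T$ and $\theta_i=0$ elsewhere, where the $U_i$ are independent and uniform on $[1/2,1]$. From now on, $Y$ is the sum of $\theta$ and a fresh copy of the noise.

Let $\pi(t,T)$ denote the law of $(t,T)$. The $\tau_i$ are independent, so for every $t$ and every nonempty set $A$,
$$\sum_{T'\supset A}\pi(t,T')\le\prod_{i\in A}\delta w_i(t).\tag{3}$$

Suppose that $w_i(t)>0$, and let $g_{i,t}$ be the density of $Y_i$ given $t$ and $i\in T$. Then $g_{i,t}\le2/(\eta t)$. By unimodality, $f_i\ge w_i(t)/(6t)$ almost everywhere on $[-t,t]$. For $|y|>t$ we have $g_{i,t}(y)=\mathrm Ef_i(y-\eta tU_i)$, so Jensen's inequality and A2 apply in that range. Hence
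$$\int\frac{g_{i,t}^2}{f_i}\le\frac{12}{\eta w_i(t)}+H\le\frac D{w_i(t)}.\tag{4}$$
In particular, given $(t,T)$, the law of $Y$ has the likelihood ratio
$$\ell_{t,T}(Y)=\prod_{i\in T}\frac{g_{i,t}(Y_i)}{f_i(Y_i)}\mathbf 1_{\{Y_i\ne0\}}$$
with respect to pure noise. The marginal likelihood ratio is at least $1/2$, because $T$ is empty with probability at least $1/2$.

Draw $(t',T',\theta')$ from the posterior given $Y$, and fix a possible value of $(t,T)$ with $T\ne\emptyset$. In $\mathrm E[\ell_{t,T'}(Y)\mid t,T]$, each index of $T'\setminus T$ contributes a factor $1$, and each index of $T\cap T'$ contributes the integral in (4). Bayes' formula and (3) give
$$
\begin{aligned}
\mathrm P\big(t'=t,\ |T\cap T'|\ge|T|/2\ \big|\ t,T\big)
&\le2\sum_{T':\,|T\cap T'|\ge|T|/2}\pi(t,T')\prod_{i\in T\cap T'}\frac D{w_i(t)}\\
&\le2\sum_{A\subset T,\ |A|\ge|T|/2}(D\delta)^{|A|}\le2\cdot4^{-|T|}\le\frac12 .
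\end{aligned}
$$
Outside this event, $|\theta_i-\theta_i'|\ge\eta t/4$ for at least half of the indices in $T$. Therefore
$$\mathrm E|\theta-\theta'|_r^r\ge\tfrac14(\eta/4)^r\,\mathrm E\,t^r|T|=\tfrac\delta8(\eta/4)^r\,\mathrm E|x|_r^r .$$
Finally, $(\theta,Y)$ and $(\theta',Y)$ have the same law. Thus $\mathrm E|\theta-\theta'|_r^r\le2^{r+1}\mathrm E|\hat\theta-\theta|_r^r$ for every estimator. □

### 2.1 Besov bodies

In this part, $\Theta$ is given by (1), and we add one assumption.

**A3.** Within each level $I_j$, the $Z_i$ are identically distributed.

No relation between the laws at different levels is required. Rank the coefficients of each level by magnitude, breaking ties by index. A *run* is a possibly empty set of consecutive ranks. Our estimator is
$$\hat\theta=Y_{\hat S},\qquad\hat S\in\arg\max\big\{|Y_S|_r:\ \text{each }S\cap I_j\text{ is a run},\ \ Y_S\in2^{1+1/p}\Theta\big\}.\tag{5}$$
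Apart from ties, this is the hard double thresholding rule
$$\hat\theta_i=Y_i\,\mathbf 1_{\{\chi_{L,j}\le|Y_i|\le\chi_{U,j}\}},\qquad i\in I_j,$$
whose thresholds minimize the residual among those that keep the estimate in $2^{1+1/p}\Theta$.

The restriction to runs is harmless, by the classical greedy argument for the knapsack problem.

**LEMMA 5.** *The estimator (5) satisfies $|\hat\theta|_r^r\ge\Psi_{2\Theta}(Y)$.*

PROOF. It suffices to replace any subset $S$ of one level by a run $T$ with $|Y_T|_r\ge|Y_S|_r$ and $|Y_T|_p\le2^{1/p}|Y_S|_p$. We may assume that $S$ is nonempty and that $Y_i\ne0$ on $S$. If $p=\infty$, take the shortest run containing $S$.

Let $p<\infty$. If $r\ge p$, start at the highest rank in $S$ and move down. If $r<p$, start at the lowest rank in $S$ and move up. Stop as soon as $|Y_T|_p\ge|Y_S|_p$, which happens at the latest at the other end of $S$. No coefficient in $T$ exceeds the largest one in $S$ in magnitude, so $|Y_T|_p^p\le2|Y_S|_p^p$.

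Let $t$ be the magnitude of the last coefficient added. Then $|Y_i|^r\ge t^{r-p}|Y_i|^p$ on $T\setminus S$, and the reverse inequality holds on $S\setminus T$. Hence
$$|Y_T|_r^r-|Y_S|_r^r\ge t^{r-p}\big(|Y_T|_p^p-|Y_S|_p^p\big)\ge0.\qquad\square$$

For the lower bound we must combine many flat selections without losing more than a constant. The first tool is a nonasymptotic form of the usual passage from moment constraints to hard constraints (cf. DONOHO and JOHNSTONE, 1998).

**LEMMA 6.** *Assume A1. On disjoint groups of coordinates, let $\pi_k$ be priors and $\gamma_k\ge0$ cost functions, with $\gamma_k(0)=0$ and $\gamma_k\le1$ $\pi_k$-almost surely. Suppose that, for some finite $v_k\ge0$ and some $c_0,\lambda>0$,*
$$B(\pi_k)\ge c_0v_k,\qquad\mathrm E_{\pi_k}\gamma_k\le v_k/\lambda .$$
*Then some prior concentrated on $\{\sum_k\gamma_k\le3\}$ has Bayes risk at least $\frac{c_0}2\min(\lambda,\sum_kv_k)$.*

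PROOF. If $\sum v_k>\lambda$, put $\epsilon=\lambda/\sum v_k$, and replace $\pi_k$ by $\epsilon\pi_k+(1-\epsilon)\delta_0$ and $v_k$ by $\epsilon v_k$. The hypotheses are preserved, so we may assume $\sum v_k\le\lambda$.

Under the product prior, the event $F_k=\{\sum_{l\ne k}\gamma_l\le2\}$ has probability at least $1/2$. It is almost surely contained in $F=\{\sum_l\gamma_l\le3\}$. The parameters and data outside group $k$ are independent of those inside it. For any estimator, the expected loss on group $k$, restricted to $F_k$, is therefore at least $B(\pi_k)/2$. Sum over $k$ and condition the product prior on $F$. □

The second tool concerns a single level with $N$ coefficients, for which we write $w(t)=w_i(t)$. For $M,u>0$, let $\mathcal E(M,u)$ be the event that some selection on this level satisfies $|x|_r^r\ge M$ and $|x|_p^p\le u$. Let $\mathcal F(M,u)$ be the event that some flat selection does.

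**LEMMA 7.** *Assume A1 and A3, and let $p<\infty$. There is $A=A(r)\ge4$ such that, for all $M,u>0$, at least one of the following holds:*

(a) $\mathrm P(\mathcal E(M,u))\le e\,\mathrm P(\mathcal F(M/A,u))$;

(b) $\sum_{t\in\mathcal T}Nw(t)t^r>M/A$, *where* $\mathcal T=\{t\in4^{\mathbb Z}:\ t^r\le M/A,\ t^p\le2ut^r/M\}$.

PROOF. Put $a=2+8/(1-4^{-r})$, $A=4a+6$ and $m=M/A$. Suppose that (b) fails, and write $\mathrm P(\mathcal F(m,u))=e^{-h}$. We may assume $h>1$, since otherwise (a) is trivial.

For $t\in\mathcal T$, let $N_t=\#\{i:\tau_i=t\}$, $\mu_t=Nw(t)$ and $k_t=\lceil m/t^r\rceil$. Then
$$m\le k_tt^r\le2m,\qquad k_tt^p\le4u/A\le u,\qquad\mu_t\le k_t .$$
The first two relations show that $N_t\ge k_t$ implies $\mathcal F(m,u)$.

Let $\mathcal T'=\{t\in\mathcal T:k_t\le N\}$. For $t\in\mathcal T'$, the level contains $k_t$ disjoint groups of at least $N/(2k_t)$ indices each. Requiring the value $t$ to occur in every group gives
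$$e^{-h}\ge\big(1-e^{-\mu_t/(2k_t)}\big)^{k_t}\ge\big(\mu_t/(4k_t)\big)^{k_t}.$$
Thus $\mu_t\le4k_te^{-h/k_t}$.

Put $W=\sum_{t\in\mathcal T'}N_t/k_t$. If $h=\infty$, then $W=0$ almost surely. Otherwise,
$$\log\mathrm Ee^{hW}\le\sum_{t\in\mathcal T'}\mu_t(e^{h/k_t}-1)\le2h\sum_{k_t\ge h}\frac{\mu_tt^r}m+\sum_{k_t<h}4k_t\le ah.$$
Here the first sum is at most $1$ because (b) fails. In the second, $k_t\le2m/t^r$, and the numbers $m/t^r<h$ belong to a geometric sequence of ratio $4^r$. In both cases, $\mathrm P(W\ge a+1)\le e^{-h}$.

Suppose now that $\mathcal E(M,u)$ occurs, with a selection $x$, and that $\mathcal F(m,u)$ does not. No entry $t$ of $x$ has $t^r>m$, since that entry alone would realize $\mathcal F(m,u)$. The nonzero entries contribute to $|x|_r^r$ as follows:

* those with $t^p>2ut^r/M$ contribute at most $M/2$;
* those in $\mathcal T\setminus\mathcal T'$ have $t^r<m/N$ and contribute at most $m$;
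* those in $\mathcal T'$ contribute at most $2mW$.

Hence $Am/2\le m+2mW$, that is, $W\ge a+1$. We conclude that $\mathrm P(\mathcal E(M,u))\le2e^{-h}$. □

**PROPOSITION 1.** *Assume A1–A3. Let $\Theta$ be a Besov body with $p,q\ge p_0>0$, and let $\Lambda\ge1$. Then*
$$\mathrm E\Psi_{\Lambda\Theta}(Z)\le C\,R^*(\Theta,P),\qquad C=C(r,H,p_0,\Lambda).$$

PROOF. Replacing infinite exponents by large finite ones gives a body $\Theta'$ with $\Theta'\subset\Theta\subset2\Theta'$. As the constant will depend on $p,q$ only through $p_0$, we may assume $p,q<\infty$. Fix $\lambda>0$ and put
$$\eta=\frac1{H\Lambda9^{1/p_0}},\qquad\gamma_j(x)=\Big(\frac{|x_{I_j}|_p}{\Lambda b_j}\Big)^q,\qquad u_j(M)=(\Lambda b_j)^p\min(1,M/\lambda)^{p/q}.$$
Thus $|x_{I_j}|_p^p\le u_j(M)$ if and only if $\gamma_j(x)\le\min(1,M/\lambda)$.

At level $j$, define three numbers, each as the largest $M\in2^{\mathbb Z}$ with the stated property, or as $0$ if there is none:

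* $V_j$: the event $\mathcal E(M,u_j(M))$ occurs;
* $V_j'$: the event $\mathcal F(M/A,u_j(M))$ occurs;
* $D_j$: alternative (b) of Lemma 7 holds with $u=u_j(M)$.

All amplitudes involved are at most $\Lambda b_j$, so these numbers are bounded. The number $D_j$ is deterministic.

*Step 1: an upper bound for $\Psi$.* Let $x\in\Lambda\Theta$ be a selection. If $x_{I_j}\ne0$, choose $M\in2^{\mathbb Z}$ with $M\le|x_{I_j}|_r^r<2M$. Either $\gamma_j(x)\le M/\lambda$, in which case $M\le V_j$, or $M<\lambda\gamma_j(x)$. Since $|Z_i|\le4\tau_i$, it follows that
$$\Psi_{\Lambda\Theta}(Z)\le2\cdot4^r\Big(\lambda+\sum_jV_j\Big).\tag{6}$$
Put $v_j=\max(D_j,\mathrm EV_j')$. Applying Lemma 7(a) to each $M>D_j$ yields
$$\mathrm EV_j\le D_j+e\sum_{M\in2^{\mathbb Z}}M\,\mathrm P\big(\mathcal F(M/A,u_j(M))\big)\le D_j+2e\,\mathrm EV_j'\le7v_j.\tag{7}$$

*Step 2: a prior on each level.* Let $\tilde\gamma_j(\theta)=\gamma_j\big(\theta/(3^{1/p}\eta)\big)$. We construct $\pi_j$ such that
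$$B(\pi_j)\ge cv_j,\qquad\tilde\gamma_j\le1\ \ \pi_j\text{-a.s.},\qquad\mathrm E_{\pi_j}\tilde\gamma_j\le v_j/\lambda,\tag{8}$$
with $c$ independent of $\lambda$.

If $v_j=\mathrm EV_j'$, take a flat selection $x$ realizing $V_j'$, with $x=0$ when $V_j'=0$. It satisfies $|x|_r^r\ge V_j'/A$ and $\gamma_j(x)\le\min(1,V_j'/\lambda)$. Lemma 4 gives (8).

Otherwise $v_j=D_j=:M>0$. Let $\mathcal T$ be the set in (b). Apply Lemma 4 separately to each coordinate of the level, with $x_i=\tau_i\mathbf 1_{\{\tau_i\in\mathcal T\}}$. Assign to this coordinate the cost
$$|\theta_i/\eta|^p/u_j(M)\le2x_i^r/M\le1 .$$
By (b), $\sum_i\mathrm Ex_i^r>M/A$. Use Lemma 6 with the values $\mathrm Ex_i^r$ and with $M/2$ in place of $\lambda$. It provides a prior with Bayes risk at least $cM/A$, concentrated on $|\theta/\eta|_p^p\le3u_j(M)$. This again gives (8).

*Step 3: assembling the levels.* By (8) and Lemma 6, some prior concentrated on $3^{1/p+1/q}\eta\Lambda\Theta\subset\Theta$ has Bayes risk at least $c_1\min(\lambda,\sum_jv_j)$, with $c_1$ independent of $\lambda$.

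The risk $R^*=R^*(\Theta,P)$ is finite. For any $\lambda>R^*/c_1$, we must therefore have $\sum_jv_j\le R^*/c_1$. Substitute this in (6) and (7), and let $\lambda$ decrease to $R^*/c_1$. □

We can now prove the main result.

**THEOREM 1.** *Let $\Theta$ be a Besov body (1), and let $\hat\theta$ be the double thresholding rule (5), which does not depend on $P$. For every noise law satisfying A1–A3,*
$$R(\hat\theta,\Theta,P)\le C\,R^*(\Theta,P)$$
*and*
$$c\big(Q_\Theta+\mathrm E\Psi_\Theta(Z)\big)\le R^*(\Theta,P)\le C\big(Q_\Theta+\mathrm E\Psi_\Theta(Z)\big).$$
*The constants depend only on $p,q,r,H$. For Gaussian scale mixtures they depend only on $p,q,r$.*

PROOF. Let $\Lambda=2^{1+1/p}$. Lemmas 2 and 5 give
$$R(\hat\theta,\Theta,P)\le C\big(Q_\Theta+\mathrm E\Psi_{2\Lambda\Theta}(Z)\big).\tag{9}$$
By Lemma 3 and Proposition 1, the right side is at most $CR^*(\Theta,P)$. This proves the first assertion and the lower bound in the second.

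It remains to remove the dilation in (9). Put $\Theta_0=\Theta/(2\Lambda)$, so that $Q_\Theta\le(2\Lambda)^rQ_{\Theta_0}$. Lemma 3 and Proposition 1, applied to $\Theta_0$ with dilation $4\Lambda^2$, bound the right side of (9) by $CR^*(\Theta_0,P)$. Inequality (9) for $\Theta_0$ bounds this in turn by $C(Q_\Theta+\mathrm E\Psi_\Theta(Z))$. □

A rule with the same guarantee can be computed with polynomially many operations. Level $j$ has $O(|I_j|^2)$ runs, and the levels separate when $q=\infty$. For finite $q$ and $J$ levels, round each level's term in the constraint of (5) down to a multiple of $1/J$, and maximize by dynamic programming. The result satisfies the hypotheses of Lemma 2 with $\Lambda=2^{1+1/p+1/q}$, and the proof above applies.

Some knowledge of $\Theta$ is necessary. Suppose that one estimator had a bounded ratio to $R^*$ for all bodies and all noises. Zero noise would force $\hat\theta(y)=y$ for every $y$, and this estimator has infinite quadratic risk in Cauchy noise.

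### 2.2 General solid classes

We now drop both the Besov structure and Assumption A3.

**THEOREM 2.** *Let $\Theta\subset\mathbb R^n$ be compact and solid, and let $\tilde\theta=Y_S$, where $S$ attains $\Psi_{2\Theta}(Y)$. Under A1 and A2,*
$$R(\tilde\theta,\Theta,P)\le C\log(en)\,R^*(\Theta,P),\qquad C=C(r,H).$$

PROOF. By Lemmas 2 and 3, it suffices to bound $\mathrm E\Psi_{4\Theta}(Z)$. Let $S$ attain $\Psi_{4\Theta}(Z)$, let $N_t=\#\{i\in S:\tau_i=t\}$, and put $V=\max_tt^rN_t$.

Every amplitude that occurs satisfies $t^r\le V$. Those with $t^r\le V/n$ contribute at most $V$ to $\sum_tt^rN_t$, and there are at most $C\log(en)$ others. Hence $\Psi_{4\Theta}(Z)\le C\log(en)V$.

The amplitude attaining $V$ defines a flat selection in $4\Theta$. Lemma 4 with $\eta=1/H$ then gives a prior on $\Theta$ with Bayes risk at least $c\,\mathrm EV$. □

No estimator can remove this logarithm in general.

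**THEOREM 3.** *Let $r=2$. For every sufficiently large $n$, there are a compact solid set $\Theta\subset\mathbb R^n$ and a finite family $\mathcal P$ of noise laws such that*
$$\max_{P\in\mathcal P}R^*(\Theta,P)\le C,\qquad\inf_{\hat\theta}\max_{P\in\mathcal P}R(\hat\theta,\Theta,P)\ge c\log n,$$
*with absolute constants. Under each $P\in\mathcal P$, the coordinates are independent Gaussian scale mixtures, whose laws may differ.*

In the construction, the support at each level encodes a description of the earlier levels. When $P$ is known, this description can be read from counts of nonzero observations. When $P$ is unknown, the noise can cancel it exactly.

PROOF. *Step 1: the class.* Let $L$ be the largest integer with $2^{4L+1}\le n$, and put $m_l=2^{2L+l}$ for $1\le l\le L$. Level $I_l$ consists of $m_l$ groups. The $2^L$ indices in each group are labelled by the binary words of length $L$. The remaining coordinates carry neither signal nor noise.

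For a set $S$, put $S_l=S\cap I_l$, and let $N(S_l)\in\mathbb R^{m_l}$ be its vector of group counts. Call $S$ *small* if $|N(S_l)|_2^2\le4m_l$ for all $l$. This implies $|S_l|\le2m_l$.

The *summary* $\omega_k(S)$ records, for each $l<k$, the set obtained from $S_l$ by keeping only the group and the first $k-l$ bits of each element. The set $\Omega_k$ of summaries of small sets satisfies
$$|\Omega_k|\le\prod_{l<k}(e2^{k-l-1})^{2m_l}\le e^{4m_k}.$$

Put $\rho_d=2^{-d/10}$, and fix $d_0$ with $\sum_{d\ge d_0}\rho_d\le1/160$. A *pair* will mean $(k,d)$ with $k\ge1$, $d\ge d_0$ and $j:=k+d\le L$. Note that $\rho_d^{10}m_j=m_k$.

For each pair and each $\omega\in\Omega_k$, choose a set $D_{k,d}(\omega)$ of groups of level $j$, including each group independently with probability $\rho_d$. Let $\varphi_\omega=\rho_d\mathbf 1-\mathbf 1_{D_{k,d}(\omega)}\in\mathbb R^{m_j}$. By Hoeffding's inequality, each of the bounds
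$$|\langle\varphi_\omega,\mathbf 1\rangle|\le5\rho_d^5m_j,\qquad|\langle\varphi_\omega,\varphi_{\omega'}\rangle|\le5\rho_d^5m_j\quad(\omega\ne\omega')\tag{10}$$
fails with probability at most $2e^{-12m_k}$. By a union bound, we can fix sets satisfying all of them. In particular, $|D_{k,d}(\omega)|\le2\rho_dm_j$.

A small set $S$ is *admissible* if, for every pair, $S_{k+d}$ avoids the groups in $D_{k,d}(\omega_k(S))$. The forbidden groups of a level are determined by the earlier levels, and they make up less than half of that level. Define
$$\Theta=\Big\{\theta:\ \operatorname{supp}\theta\text{ lies in an admissible set},\ \ \sum_{i\in I_l}\theta_i^4\le6/m_l\ \text{ for all }l\Big\}.$$
This set is compact and solid, and $|\theta|_2^2\le4L$ on it.

The family $\mathcal P$ is indexed by vectors $\nu$ with entries in $\{1,2\}$. Under $P_\nu$,
$$Z_i=(\xi_i/m_l)^{1/2}G_i,\qquad\xi_i\sim\mathrm{Bin}(\nu_i,2^{-L}),\quad G_i\sim\mathcal N(0,1),\quad i\in I_l,$$
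all variables being independent.

*Step 2: an estimator for known $P$.* Fix $\theta\in\Theta$, and put $T=\operatorname{supp}\theta$ and $A=\operatorname{supp}Z$. Almost surely, $O:=\operatorname{supp}Y=T\cup A$. For $T'\subset O$, let
$$\Delta_j(T')=N(O_j)-N(T_j')-\mathrm EN(A_j).$$
Call $T'$ *plausible* if it lies in an admissible set and, for all levels, pairs and summaries,
$$|\langle\mathbf 1,\Delta_j(T')\rangle|\le2^{-L/2}m_j,\qquad|\langle\varphi_\omega,\Delta_j(T')\rangle|\le7\rho_d^5m_j.$$
Let $\hat T$ be a plausible set, or the empty set if there is none. We estimate $\theta$ by $Y_{\hat T}$.

We have $\Delta_j(T)=N(A_j)-\mathrm EN(A_j)-N(A_j\cap T_j)$. Here $\mathrm E|A_j\cap T_j|\le4\cdot2^{-L}m_j$ and $\operatorname{Var}|A_j|\le2m_j$. Moreover, Bernstein's inequality gives
$$\mathrm P\big(|\langle\varphi_\omega,N(A_j)-\mathrm EN(A_j)\rangle|>6\rho_d^5m_j\big)\le2e^{-7m_k}.$$
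Since $2^{-L/2}\le\rho_d^5$, the inequalities of Markov and Chebyshev and a union bound show that $T$ is plausible with probability at least $1-CL2^{-L/2}$. On that event,
$$\big||\hat T_j|-|T_j|\big|\le2\cdot2^{-L/2}m_j,\qquad|\langle\varphi_\omega,N(\hat T_j)-N(T_j)\rangle|\le14\rho_d^5m_j.\tag{11}$$

*Step 3: its risk.* Call a pair *informative* if $|T_j|\ge\rho_dm_j$. Fix such a pair, write $\rho=\rho_d$, and suppose that $T$ is plausible. Let $\hat\omega$ be the $k$-th summary of an admissible set containing $\hat T$. Then $\langle\varphi_{\hat\omega},N(\hat T_j)\rangle=\rho|\hat T_j|$. By (11), $\langle\varphi_{\hat\omega},N(T_j)\rangle\ge(\rho^2-16\rho^5)m_j$, so $\hat\omega$ belongs to the deterministic list
$$\mathcal L=\{\omega\in\Omega_k:\ \langle\varphi_\omega,N(T_j)\rangle\ge\rho^2m_j/2\}.$$

We bound its size $K$ as in the Johnson bound of coding theory. The Cauchy–Schwarz inequality and (10) give
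$$(K\rho^2m_j/2)^2\le4m_j\Big|\sum_{\omega\in\mathcal L}\varphi_\omega\Big|_2^2\le4m_j^2(K+5K^2\rho^5).$$
As $\rho\le1/160$, we obtain $K\le32\rho^{-4}\le2^d$.

For $l<k$, the set $\hat T_l$ thus lies in a deterministic set $U_l$ of size at most $2^d\cdot2m_l\cdot2^{L-(k-l)}$. Consequently,
$$\hat T_l\setminus T_l\subset A\cap U_l,\qquad\mathrm E|A\cap U_l|\le4m_l2^{-(k-d-l)}.\tag{12}$$

Let $k^*$ be the maximum of $0$ and of the numbers $k-d$ over informative pairs. There are three ranges of levels.

* For $l\le k^*$, use (12) with a maximizing pair.
* For $l>k^*+2d_0$, put $d=\lfloor(l-k^*-1)/2\rfloor$. The pair $(l-d,d)$ is not informative, so $|T_l|\le C2^{-(l-k^*)/20}m_l$.
* For the remaining levels, and whenever $T$ is not plausible, use $|\hat T_l\triangle T_l|\le4m_l$.

Together with the first bound in (11), this gives
$$\mathrm E|\hat T_l\triangle T_l|/m_l\le C\big(2^{-|l-k^*|/20}+L2^{-L/2}\big).$$

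The loss at level $l$ is at most
$$|Z_{T_l}|_2^2+|\hat T_l\triangle T_l|^{1/2}\Big(\sum_{i\in I_l}(\theta_i^4+Z_i^4)\Big)^{1/2}.$$
We have $\mathrm E|Z_{T_l}|_2^2\le4\cdot2^{-L}$ and $\mathrm E\sum_{i\in I_l}Z_i^4\le12/m_l$. By the Cauchy–Schwarz inequality, the total risk is at most
$$C\sum_{l=1}^L\big(2^{-|l-k^*|/40}+L^{1/2}2^{-L/4}\big)\le C.$$

*Step 4: unknown $P$.* Let $X$ and $X'$ be independent with law $P_\nu$, where $\nu\equiv1$, and put $Y=X+X'$. We build a random signal level by level.

Given $S_1,\dots,S_{l-1}$, let $B_l\subset I_l$ be the union of the groups that are not forbidden. Set $\theta=X$ on $B_l$ and $\theta=0$ on $I_l\setminus B_l$. Let $S_l=\operatorname{supp}\theta_{I_l}$ if the count constraint and the fourth-power constraint hold at this level, and $S_l=\emptyset$ otherwise. Let $\mathcal G$ be the event that they hold at every level. Then $\theta\in\Theta$ on $\mathcal G$.

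Given $B_l$, the sum of squared group counts has mean at most $2m_l$ and variance at most $Cm_l$. The sum of fourth powers has mean at most $3/m_l$ and variance at most $C/m_l^3$. Chebyshev's inequality gives $\mathrm P(\mathcal G^c)\le C4^{-L}$.

Each $B_l$ depends only on the signal at earlier levels. Conditionally on $\theta$, the vector $Y-\theta$ therefore has law $P_\nu$, with $\nu=1$ on $\bigcup_lB_l$ and $\nu=2$ elsewhere. For any estimator,
$$\max_{P\in\mathcal P}R(\hat\theta,\Theta,P)\ge\mathrm E\big[|\hat\theta-\theta|_2^2;\ \mathcal G\big].$$
After projection onto a ball containing $\Theta$, we may assume $|\hat\theta|_2^2\le4L$.

Fix $i\in I_l$ and condition on all the other coordinates of $X$ and $X'$. This determines $B_l$. By exchangeability, $\mathrm E[X_i\mid Y_i]=Y_i/2$. If $i\in B_l$, the conditional risk at $i$ is thus at least
$$\mathrm E(X_i-X_i')^2/4=2^{-L}/(2m_l).$$
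Since $|B_l|\ge2^Lm_l/2$, we obtain $\mathrm E|\hat\theta-\theta|_2^2\ge L/4$.

Finally, $\mathrm E|X|_2^4\le CL^2$, so the contribution of $\mathcal G^c$ is at most $CL2^{-L}$. The maximal risk is therefore at least $L/5$ for large $L$. □

## 3 Denoising examples

We now evaluate (2) for quadratic loss. The levels are $j=0,\dots,J$, from coarse to fine, with $|I_j|=2^j$. We take
$$b_j=2^{-ja},\qquad a=s+\tfrac12-\tfrac1p>0,\qquad0<p<2,\quad0<q\le\infty,$$
so that $\Theta$ is the usual Besov body of smoothness $s$. The noise is $Z_i=\varepsilon\zeta_i$, where $0<\varepsilon\le1/2$ and the $\zeta_i$ are i.i.d. with a fixed law satisfying A1 and A2. We assume $b_J\le\varepsilon$. In this section, constants may depend on $s,p,q$ and the law of $\zeta_i$, but not on $\varepsilon$ or $J$.

### 3.1 Cauchy and other polynomial tails

**COROLLARY 1.** *In this setting, suppose that $\zeta_i$ has a density of order $(1+|z|)^{-1-\alpha}$, with $\alpha>0$. Put*
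$$\kappa_1=\frac{4s}{2s+1},\qquad\kappa_2=\frac{2a\alpha}{1+a\alpha},\qquad\kappa=\min(\kappa_1,\kappa_2,\alpha).$$
*If only one of the three numbers attains the minimum, then*
$$R^*(\Theta,P)\asymp R(\hat\theta,\Theta,P)\asymp\varepsilon^\kappa .$$
*For Cauchy noise, the rate is $\varepsilon^{2a/(1+a)}$ if $a<1$, and $\varepsilon$ if $a>1$.*

PROOF. Extend $b_j=2^{-ja}$ to real $j$. Define $j_1$ and $j_2$ by $2^{j_1}\varepsilon^p=b_{j_1}^p$ and $2^{j_2}\varepsilon^\alpha=b_{j_2}^\alpha$. Both lie in $[0,J]$, and
$$2^{j_1}\varepsilon^2=\varepsilon^{\kappa_1},\qquad b_{j_2}^2=\varepsilon^{\kappa_2}.$$

For the lower bound, the vector equal to $\varepsilon$ on level $\lfloor j_1\rfloor$ and zero elsewhere gives $Q_\Theta\ge c\varepsilon^{\kappa_1}$. If $b_j\ge\varepsilon$, the event that some noise coefficient of level $j$ has magnitude in $[b_j/2,b_j]$ gives
$$\mathrm E\Psi_\Theta(Z)\ge cb_j^2\min\{1,2^j(\varepsilon/b_j)^\alpha\}.$$
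The choices $j=0$ and $j=\lfloor j_2\rfloor$ yield $\varepsilon^\alpha$ and $\varepsilon^{\kappa_2}$.

For the upper bound, let $\Phi_j$ be the supremum of $\sum_{i\in I_j}(|\theta_i|\wedge|Z_i|)^2$ over $|\theta_{I_j}|_p\le b_j$. Each term of (2) is at most $\sum_j\mathrm E\Phi_j$. Since $\Phi_j\le b_j^2$, the levels above $j_2$ contribute $O(\varepsilon^{\kappa_2})$. For the others, use
$$\mathrm E\Phi_j\le b_j^pt^{2-p}+2^j\,\mathrm E\big[(|Z_i|\wedge b_j)^2;\ |Z_i|>t\big],\qquad t\ge0 .$$

If $\alpha<2$, take $t=0$. The bound $C2^j\varepsilon^\alpha b_j^{2-\alpha}$ is geometric in $j$, with end values of order $\varepsilon^\alpha$ and $\varepsilon^{\kappa_2}$. Here $\kappa_2<\kappa_1$, so the hypothesis gives $\kappa_2\ne\alpha$. The ratio is therefore not $1$, and the sum is $O(\varepsilon^\kappa)$.

If $\alpha>2$, take $t=0$ for $j\le j_1$, which contributes $O(\varepsilon^{\kappa_1})$. For $j_1<j\le j_2$, take $t^{\alpha-p}=2^j\varepsilon^\alpha/b_j^p$. The bound $Cb_j^pt^{2-p}$ is geometric, with end values of order $\varepsilon^{\kappa_1}$ and $\varepsilon^{\kappa_2}$. Both exponents are below $\alpha$, so they differ by hypothesis, and the sum is again $O(\varepsilon^\kappa)$.

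If $\alpha=2$, the last choice of $t$ gives $C2^j\varepsilon^2(1+j_2-j)$ for every $j\le j_2$. The sum is $O(\varepsilon^{\kappa_2})$. Theorem 1 completes the proof. □

The exponent $\kappa_1$ is the Gaussian one. The exponent $\kappa_2$ comes from the level at which a typical outlier is as large as the largest admissible coefficient. The exponent $\alpha$ comes from rare outliers at the coarsest levels. The rule (5) attains all three rates without being given $\alpha$ or $\varepsilon$.

### 3.2 Exponential power laws and impulsive mixtures

The upper bound in the preceding proof uses only an upper bound on the tails, and the lower bound $c\varepsilon^{\kappa_1}$ uses no tail condition. For an exponential power law we may therefore take $\alpha$ so large that $\kappa_2>\kappa_1$ and $\alpha>2$. The rule (5) then attains the familiar rate $\varepsilon^{4s/(2s+1)}$, with no logarithmic loss and no estimate of the scale or shape of the noise.

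A last example shows why large coefficients must be discarded. Let $\Theta$ be the unit $\ell_1$ ball of $\mathbb R^n$, and let the $Z_i$ be i.i.d. with law
$$(1-1/n)\,\delta_0+(1/n)\,\mathcal N(0,n^2).$$
Then $Q_\Theta\le1/n$ and $\mathrm E\Psi_\Theta(Z)\le\sum_i\mathrm E[Z_i^2;|Z_i|\le1]\le1/n$. By Theorem 1, the rule (5) has risk $O(1/n)$.

At $\theta=0$, with probability bounded away from zero, exactly one observation is nonzero and its magnitude exceeds $1$. The least squares projection onto $\Theta$ then has loss $1$. It thus loses a factor of order $n$ relative to double thresholding.
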